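# Sharp Contraction Rates and Root-$n$ Limit Theory for the Quantile Martingale Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile martingale posterior (QMP) of Fong and Yiu is centred on a recursive estimate with learning rate $a$ and bandwidth exponent $k$. For an $M$-Lipschitz quantile function, their contraction theorem asserts every $L^2$ rate $n^{-\theta}$ with $\theta<1/2$, provided that $a>M/2$ and $k>4$. We determine the worst-case exponent for all $a,k>0$. On interior quantile levels it equals $\min\{1/2,k/2,a/M\}$, in both the supremum norm and $L^2$. When $a>M/2$ and $k>1$, the $L^2$ rate is exactly $n^{-1/2}$. The same results hold on the whole unit interval if the recursion is clipped to the range of the data. Without clipping, the global assertion is false: the estimate can overshoot the support, and the $L^2$ error is then of exact order $(\log n)^{-1/2}$. Finally, we prove a uniform Bahadur representation and a functional central limit theorem for the unmodified recursion, and compute the limiting coverage of its credible intervals.

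## 1 Introduction

A martingale posterior (Fong et al., 2023) expresses uncertainty by imputing future observations from a sequence of predictive rules. Fong and Yiu (2024), hereafter FY, construct one for a quantile function $Q^*$. They pass once through the data, alternating a copula-smoothed gradient step with increasing rearrangement, and then continue the update with simulated uniform variables. All numbering and comments on FY refer to the arXiv version.

The principal frequentist result of FY is a contraction rate. For $M$-Lipschitz $Q^*$, their Theorems 5 and 6 state that the estimate and the posterior converge almost surely in $L^2((0,1))$ at rate $n^{-\delta/2}$ for every $\delta<1$, if $a>M/2$ and $k>4$. Their theory of smooth posterior draws requires $k<1$, so no rate is available for the recommended tuning. They ask whether the condition on $k$ can be weakened, whether the condition on $a$ is necessary, and whether restricting the quantile levels helps.

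Later work has concentrated on calibration. Frazier and Wang (2026) and Wang et al. (2026) study concentration and coverage of general predictive schemes. The coverage formula of Wang et al. takes a Gaussian limit for the posterior centre as an assumption. Le (2026) proves a process Bernstein–von Mises theorem for a QMP started at the ordinary quantile regression estimator, and notes that a root-$n$ distributional theorem for the FY recursion remains open. For a single quantile, without smoothing or rearrangement, the learning rate threshold and the limiting variance are classical (Chung, 1954; Sacks, 1958; Fabian, 1968). That theory does not apply directly here, because both smoothing and rearrangement couple the quantile levels.

### 1.1 Our contribution

Theorems 1 and 2 identify the worst-case contraction exponent as
$$\gamma=\min\{1/2,\;k/2,\;a/M\},$$
which answers the three questions above. The upper bound holds in the supremum norm. On interior levels it needs only a local Lipschitz condition, so the support may be unbounded.

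Theorem 3 shows that on all of $(0,1)$ the original algorithm can be logarithmically slow. Theorems 5 and 6 of FY therefore do not hold as stated. A clipping step restores their conclusion under weaker conditions and in a stronger norm.

Theorem 4 gives the root-$n$ distributional theorem for the original recursion on interior levels, when $k>1$.

Section 2 describes the QMP, Section 3 states the results, Section 4 draws consequences for tuning, and Section 5 lists what remains open. Complete proofs are in the Appendix.

## 2 Quantile martingale posteriors

Let $Y_1,Y_2,\ldots$ be i.i.d. from $P^*$, with distribution function $F$ and quantile function $Q^*$. As in FY, we assume throughout that $F$ is continuous and that $Q^*$ is continuous on $(0,1)$. Thus $Q^*$ is strictly increasing and $F(Q^*(u))=u$.

We write $\phi^\dagger$ for the increasing rearrangement of a continuous function $\phi$ on $[0,1]$. It is the continuous nondecreasing function with the same distribution under Lebesgue measure. For an interval $I$, let $\|\cdot\|_I$ be the supremum norm and $d_{2,I}$ the $L^2$ distance on $I$. We omit $I$ when $I=[0,1]$.

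### 2.1 Recursive copula update

**Assumption 1 (Hyperparameters).** For constants $a,k>0$ and $c\in(0,1)$,
$$\alpha_n=\frac a{n+1},\qquad h_n=\sqrt c\,n^{-k/2},\qquad \rho_n=\sqrt{1-h_n^2}.$$
The initial function $\widehat Q_0$ is deterministic, nondecreasing and Lipschitz on $[0,1]$.

With $z_u=\Phi^{-1}(u)$, put
$$H_n(u,v)=\Phi\Big(\frac{z_u-\rho_nz_v}{h_n}\Big),$$
with the limiting values $H_n(\cdot,0)\equiv1$ and $H_n(\cdot,1)\equiv0$. One step of the recursion computes
$$V_n=\int_0^1\mathbf 1\{\widehat Q_{n-1}(u)\le Y_n\}\,du,\qquad Q_n(u)=\widehat Q_{n-1}(u)+\alpha_n\{u-H_n(u,V_n)\}.$$
The **original recursion**, Algorithm 3 of FY, then sets $\widehat Q_n=Q_n^\dagger$. The **clipped recursion** instead sets
$$\widehat Q_n=(Q_n^\dagger\vee\underline Y_n)\wedge\overline Y_n,\qquad \underline Y_n=\min_{i\le n}Y_i,\quad \overline Y_n=\max_{i\le n}Y_i.$$
Such truncation is a standard device in stochastic approximation. This version is online and has no tuning parameter. In both cases we write $e_n=\widehat Q_n-Q^*$ and $A_n=\sum_{i\le n}\alpha_i\sim a\log n$.

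### 2.2 Posterior sampling

Let $V_i'$ be i.i.d. uniform and independent of the data. The QMP $\Pi_n$ is the law, given $Y_{1:n}$, of
$$Q_{n\infty}^\dagger=(\widehat Q_n+S_n)^\dagger,\qquad S_n(u)=\sum_{i>n}\alpha_i\{u-H_i(u,V_i')\}.$$
This step is the same for both recursions.

## 3 Theory

Assumption 1 is in force from now on. We first separate the posterior spread from the error of the centre.

**Proposition 1.** *For either recursion, the series $S_n$ converges uniformly a.s., and*
$$\Pi_n\big(\|Q_{n\infty}^\dagger-\widehat Q_n\|>t\big)\le \frac{C}{nt^2},\qquad t>0.\tag{1}$$
*For almost every data sequence and every compact interval $J\subset(0,1)$, we have $\|e_n\|_J\to0$, and $\sqrt n(Q_{n\infty}^\dagger-\widehat Q_n)$ converges weakly under $\Pi_n$ to $a\mathbb B$ in $\ell^\infty(J)$. Here $\mathbb B$ is a Brownian bridge.*

For $k<1$, the limit of $\sqrt nS_n$ is Theorem 2 of FY. The first-order negligibility of a single rearrangement is due to Chernozhukov et al. (2010). The main difficulty is the centre $\widehat Q_n$, which has been rearranged $n$ times.

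### 3.1 Posterior contraction rate

**Assumption 2 (Lipschitz quantile function).** One of the following holds.

- **(A)** The recursion is the original one, $I=[u_1,u_2]$ with $0<u_1<u_2<1$, and $Q^*$ is $M$-Lipschitz on a neighbourhood of $I$.
- **(B)** The recursion is clipped, $I=[u_1,u_2]=[0,1]$, and $Q^*$ is $M$-Lipschitz on $[0,1]$.

**Theorem 1.** *Suppose Assumption 2 holds, and let $\gamma=\min\{1/2,k/2,a/M\}$.*

*(i) For every $\theta<\gamma$, almost surely,*
$$n^\theta\|\widehat Q_n-Q^*\|_I\to0\qquad\text{and}\qquad \Pi_n\big(\|Q_{n\infty}^\dagger-Q^*\|_I>n^{-\theta}\big)\to0.$$

*(ii) If $a>M/2$ and $k>1$, then $d_{2,I}(\widehat Q_n,Q^*)=O_P(n^{-1/2})$. For every $K_n\to\infty$,*
$$\Pi_n\big(d_{2,I}(Q_{n\infty}^\dagger,Q^*)>K_n/\sqrt n\big)\to0\quad\text{in probability}.$$

*Proof outline.* The Lipschitz constant of $\widehat Q_n$ grows at most logarithmically, whatever the bandwidth. The copula term therefore lies essentially between two indicators whose thresholds differ by $n^{-k/2+o(1)}$. We compare $\widehat Q_n(u)$ with a scalar barrier $y_n$ through $\int_0^u(\widehat Q_n-y_n)_+^p$, a quantity that rearrangement cannot increase.

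The exponent cannot be improved for any values of $a$, $k$ and $M$, even in $L^2$.

**Theorem 2.** *Fix $M>0$, an affine $\widehat Q_0$, and a recursion and interval $I$ as in (A) or (B). For every $\theta>\gamma$ there is a $P^*$, with $Q^*\in C^1[0,1]$ and $0<(Q^*)'\le M$, such that with positive probability*
$$\Pi_n\big(d_{2,I}(Q_{n\infty}^\dagger,Q^*)\le n^{-\theta}\big)\to0.$$

*Proof outline.* The posterior spread accounts for $1/2$. An early error is forgotten no faster than $n^{-a/M}$, up to an arbitrarily small power of $n$. The derivative of $\widehat Q_n$ has total variation at most $n^{k/2+o(1)}$, so the estimate cannot follow finer oscillations of $Q^*$.

### 3.2 Behaviour at the boundary

When $Q^*$ is Lipschitz on $[0,1]$, write $[q_-,q_+]$ for the support of $P^*$.

A short argument shows why the original recursion needs $I\subset(0,1)$. Since $H_n\ge0$ and rearrangement preserves order, induction gives
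$$\widehat Q_n(u)\le\widehat Q_0(u)+A_nu.$$
If $\widehat Q_0(0)<q_-$, the error stays bounded away from zero on an interval of length of order $1/\log n$. The next theorem shows that no choice of $\widehat Q_0$ rules this out.

**Theorem 3.** *Use the original recursion, and let $Q^*$ be $M$-Lipschitz on $[0,1]$. Almost surely the limits*
$$\Delta_-=q_--\lim_n\widehat Q_n(0),\qquad \Delta_+=\lim_n\widehat Q_n(1)-q_+$$
*exist in $[0,\infty)$, and*
$$(\log n)\,d_2^2(\widehat Q_n,Q^*)\to\frac{\Delta_-^3+\Delta_+^3}{3a}.\tag{2}$$
*Almost surely, $(\log n)\,d_2^2(Q_{n\infty}^\dagger,Q^*)$ has the same limit in $\Pi_n$-probability.*

*Moreover, $\mathbb P(\Delta_->0)>0$ in all cases. This probability is one if $a>M$ or if $\widehat Q_0(0)\le q_-$.*

The $L^2$ consistency asserted in Theorems 3 and 4 of FY follows from (2). Their almost sure polynomial rate, however, fails for every truth and tuning that their assumptions allow. Their proof uses the inequality $|Q^*(u)-y|\le M|u-F(y)|$ at $y=\widehat Q_n(u)$, and this inequality can fail when $y\notin[q_-,q_+]$.

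### 3.3 Gaussian process limit and coverage

**Assumption 3 (Local regularity).** The recursion is the original one, $k>1$, and $I\subset(0,1)$ is a nondegenerate compact interval. On a neighbourhood of $Q^*(I)$, $P^*$ has a Lipschitz density $f$. The function $\lambda(u)=af(Q^*(u))$ satisfies $\lambda_I:=\min_I\lambda>1/2$.

With $U_i=F(Y_i)$ and $\xi_i(u)=u-\mathbf 1\{U_i\le u\}$, define
$$Z_n(u)=\sum_{i=1}^n\alpha_i\,(i/n)^{\lambda(u)}\,\xi_i(u).\tag{3}$$

**Theorem 4.** *Under Assumption 3, for every $\theta<\min\{3/4,k/2,\lambda_I\}$,*
$$\|\widehat Q_n-Q^*-Z_n\|_I=O(n^{-\theta})\quad\text{a.s.}$$
*Consequently, $\sqrt n(\widehat Q_n-Q^*)$ converges weakly in $\ell^\infty(I)$ to a centred Gaussian process with covariance*
$$\frac{a^2(u\wedge v-uv)}{\lambda(u)+\lambda(v)-1}.\tag{4}$$

*Proof outline.* We repeat the argument for Theorem 1 with a random barrier that follows $Q^*(u)+Z_n(u)$. The estimate and the barrier receive nearly the same noise, so their difference has a smaller conditional variance.

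**Corollary 1.** *Under Assumption 3, the QMP contracts in $\|\cdot\|_I$ at rate $n^{-1/2}$, in the sense of Theorem 1(ii). For $u\in I$, the equal-tailed $1-\beta$ credible interval for $Q^*(u)$ has limiting coverage*
$$2\Phi\big(z_{1-\beta/2}\sqrt{2\lambda(u)-1}\big)-1.$$

*Proof.* The rate follows from Theorem 4 and (1). By Proposition 1, the endpoints of the interval are a.s.
$$\widehat Q_n(u)\pm\{z_{1-\beta/2}+o(1)\}\,a\sqrt{u(1-u)/n}.$$
The coverage follows from (4) with $v=u$. ∎

## 4 Hyperparameters

Theorems 1 and 2 show that the exponent $1/2$ is guaranteed over the Lipschitz class exactly when $a\ge M/2$ and $k\ge1$. For a given $\delta<1$, the rate $n^{-\delta/2}$ holds as soon as $a>\delta M/2$ and $k>\delta$. Each such rate is therefore compatible with the smoothness requirement $k<1$ of FY. Their default $k=1/2$ has worst-case exponent $1/4$ when $a\ge M/4$.

Under Assumption 3, credible intervals are asymptotically conservative where $\lambda(u)>1$, exact where $\lambda(u)=1$, and anticonservative where $\lambda(u)<1$. FY suggest $a=\sqrt{12}\,\sigma$, with $\sigma$ the standard deviation of $P^*$. For a uniform truth this gives $\lambda\equiv1$, so the posterior and sampling limits agree as processes. For a normal truth, $\lambda>1$ on approximately $(0.21,0.79)$, and $\lambda>1/2$ on approximately $(0.08,0.92)$.

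## 5 Discussion and extensions

In the critical cases $a=M/2$ and $k=1$, we determine the exponent but not the logarithmic factors. The bandwidth lower bound uses a truth that is only $C^1$, so smoother truths may allow faster rates when $k<1$. We have not treated data-dependent choices of $a$, $c$ or $\widehat Q_0$, or quantile regression.

## Appendix A Prerequisite theory

Let $\mathcal F_n=\sigma(Y_{1:n})$ and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. The constant $C$ may change from line to line.

We have $H_n(1-u,1-v)=1-H_n(u,v)$, and $F$ is continuous. Hence $-\widehat Q_n(1-u)$ a.s. follows the same recursion for the data $-Y_i$. We refer to this symmetry as *reflection*.

### A.1 Rearrangement

Rearrangement preserves pointwise order and commutes with adding constants. Thus $\|\phi^\dagger-\psi^\dagger\|\le\|\phi-\psi\|$. The definition also gives
$$\inf_{v\ge u}\phi(v)\le\phi^\dagger(u)\le\sup_{v\le u}\phi(v).\tag{A1}$$

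The inequality of Lorentz (1953) states that $\int G(\phi^\dagger-B)\le\int G(\phi-B)$ on an interval, for convex $G$ and bounded nondecreasing $B$. On $[0,u]$, the function $\phi^\dagger$ is at most the rearrangement of $\phi|_{[0,u]}$. So for $p\ge1$ and bounded nondecreasing $B$,
$$\int_0^u(\widehat Q_n-B)_+^p\le\int_0^u(Q_n-B)_+^p\tag{A2}$$
for the original recursion. The same holds for the clipped recursion whenever $\underline Y_n\le B(0)$.

Extend a continuous $\phi$ by constants outside $[0,1]$, and let $\mathcal T(\phi)$ be the total variation norm of its distributional second derivative on $\mathbb R$. The functional $\mathcal T$ is subadditive, homogeneous, and lower semicontinuous under uniform convergence. Inequalities of the following type are due to Cianchi (2000). We prove the version that we need.

**Lemma A1.** *We have $\mathcal T(\phi^\dagger)\le\mathcal T(\phi)$. Clipping a nondecreasing function does not increase $\mathcal T$.*

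*Proof.* Clipping multiplies a nonnegative, compactly supported derivative by the indicator of an interval. This cannot increase its variation.

For the first claim, piecewise linear interpolation does not increase $\mathcal T$, because its slopes are averages of $\phi'$ over consecutive intervals. By a small perturbation and lower semicontinuity, we may assume that $\phi$ is piecewise linear with no zero slope.

Let $x_0,\ldots,x_N$ be the successive values of $\phi$ at the endpoints and turning points. Let $R_j$ be the closed interval between $x_{j-1}$ and $x_j$. Let $s_j(y)$ be the absolute slope of the $j$th monotone piece at level $y$, taken right-continuous inside $R_j$. Set $s_j=0$ at the endpoints of $R_j$ and $s_j=\infty$ outside $R_j$. Then $\mathcal T(\phi)=\sum_j\mathrm{TV}_{R_j}(s_j)$.

On the interval $R_1\cup\dots\cup R_j$, define the step function $\sigma_j=(\sum_{i\le j}1/s_i)^{-1}$. It vanishes at $x_0,\ldots,x_j$, and hence at both ends of its domain. Its variation is therefore twice its total decrease from left to right. Off a finite set, $\sigma_N(y)$ is the slope of $\phi^\dagger$ at level $y$, so $\mathcal T(\phi^\dagger)\le\mathrm{TV}(\sigma_N)$. It remains to show that the total decrease of $\sigma_j$ is at most that of $\sigma_{j-1}$ plus that of $s_j$ on $R_j$.

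By symmetry, suppose $x_{j-1}<x_j$, and put $x^*=\min\{x_j,\max_{i<j}x_i\}$.

- Up to $x_{j-1}$, we have $\sigma_j=\sigma_{j-1}$.
- On $[x_{j-1},x^*]$, we have $\sigma_j=g(\sigma_{j-1},s_j)$, where $g(s,t)=st/(s+t)$ and $g(0,0)=0$. The function $g$ is nondecreasing and 1-Lipschitz in each argument. Each decrease of $\sigma_j$ is thus at most the sum of the corresponding decreases of $\sigma_{j-1}$ and $s_j$.
- We have $\sigma_j(x^*)=0$, and beyond $x^*$ the function $\sigma_j$ coincides with one of $\sigma_{j-1}$ and $s_j$. Lowering the initial value to zero adds no decrease.

Adding the three contributions proves the claim. ∎

### A.2 Empirical process theory

Let $U_i$ be i.i.d. uniform, define $\xi_i$ as in Section 3.3, and put $\Xi_j=\sum_{i\le j}\xi_i$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\|\Xi_j\|>x\sqrt j)\le Ce^{-2x^2}$. It gives $\mathbb E\|\Xi_j\|^2\le Cj$, and $\|\Xi_j\|=O(j^{1/2+\eta})$ a.s. for every $\eta>0$.

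On each $[0,T]\times[0,1]$, the process $n^{-1/2}\Xi_{\lfloor nt\rfloor}(u)$ converges weakly in the supremum norm to the Kiefer process $\mathbb K$ (van der Vaart and Wellner, 1996, Theorem 2.12.1). This is a continuous centred Gaussian process with covariance $(t\wedge t')(u\wedge u'-uu')$.

**Lemma A2.** *(i) The process $S_n^0=\sum_{i>n}\alpha_i\xi_i$ satisfies $\mathbb E\|S_n^0\|^2\le C/n$, and $\sqrt nS_n^0$ converges weakly to $a\mathbb B$.*

*(ii) Let $\lambda$ be continuous on $I$ with $\lambda_I>1/2$. Then $Z_n$ in (3) satisfies $\|Z_n\|_I=O(n^{-1/2+\eta})$ a.s. for every $\eta>0$. Moreover, $\sqrt nZ_n$ converges weakly to a centred Gaussian process with covariance (4).*

*Proof.* Summation by parts gives
$$\|S_n^0\|\le C\sum_{j>n}\frac{\|\Xi_j-\Xi_n\|}{j^2},\qquad \|Z_n\|_I\le C\frac{\|\Xi_n\|}n+C\sum_{j<n}\Big(\frac jn\Big)^{\lambda_I}\frac{\|\Xi_j\|}{j^2}.$$
The almost sure bound follows directly. Minkowski's inequality gives $\mathbb E\|S_n^0\|^2+\mathbb E\|Z_n\|_I^2\le C/n$.

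By these moment bounds, the terms with $i>n/\eta$ contribute $O(\sqrt\eta)$ to $\sqrt nS_n^0$ in mean supremum norm. Similarly, the terms with $i\le\eta n$ contribute $O(\eta^{\lambda_I-1/2})$ to $\sqrt nZ_n$. After summation by parts, the remaining terms are Riemann sums for continuous linear maps of $n^{-1/2}\Xi_{\lfloor nt\rfloor}$. Letting $n\to\infty$ and then $\eta\to0$ gives the limits
$$a\int_1^\infty t^{-1}\,\mathbb K(dt,u)\qquad\text{and}\qquad a\int_0^1t^{\lambda(u)-1}\,\mathbb K(dt,u).$$
These have the stated covariances. ∎

### A.3 Almost supermartingales

We use the following form of the theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted sequences satisfy
$$\mathbb E_{n-1}X_n\le X_{n-1}+\beta_{n-1}-\zeta_{n-1}.$$
Then, a.s. on $\{\sum\beta_n<\infty\}$, the sequence $X_n$ has a finite limit and $\sum\zeta_n<\infty$.

We also use the elementary inequality
$$(x+d)_+^2\le x_+^2+2x_+d+d^2.\tag{A3}$$

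### A.4 The copula update

Let $L_0\ge1$ be a Lipschitz constant for $\widehat Q_0$, and put
$$L_n=L_0+A_n,\qquad b_n=L_nh_n\big(1+2\sqrt{\log n}\big)=n^{-k/2+o(1)}.$$

**Lemma A3.** *For either recursion, $\widehat Q_n$ is $L_n$-Lipschitz.*

*Proof.* We argue by induction, writing $\phi=Q_n$. The function $H_n(\cdot,V_n)$ is continuous and nondecreasing, with values in $[0,1]$. Hence $\phi(0)\le\phi(1)$, and $\phi(t)-\phi(s)\le L_n(t-s)$ for $s<t$.

Let $\min\phi\le y<y'\le\max\phi$. If $y'\le\phi(1)$, then $\phi$ crosses $(y,y')$ upwards after attaining its minimum. If $y\ge\phi(0)$, it does so before attaining its maximum. In either case, $\{y<\phi<y'\}$ has measure at least $(y'-y)/L_n$. In the remaining case, split $(y,y')$ at $\phi(0)$ to obtain the same bound.

By equimeasurability, $\phi^\dagger$ is $L_n$-Lipschitz. Clipping preserves this property. ∎

**Lemma A4.** *There is a deterministic $n_0$ such that, for $n\ge n_0$ and all $v\in[0,1]$,*
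$$\mathbf 1\{Y_n\le\widehat Q_{n-1}(v)-b_n\}-n^{-2}\le H_n(v,V_n)\le\mathbf 1\{Y_n\le\widehat Q_{n-1}(v)+b_n\}+n^{-2}.\tag{A4}$$
*In particular,*
$$\mathbb E_{n-1}[v-H_n(v,V_n)]\le v-F\big(\widehat Q_{n-1}(v)-b_n\big)+n^{-2}.\tag{A5}$$

*Proof.* If $V_n=0$, then $Y_n\le\widehat Q_{n-1}(0)$. If $V_n=1$, then $Y_n\ge\widehat Q_{n-1}(1)$. In both cases (A4) is immediate.

For $t\in(0,1)$ we have $H_n(v,t)=\mathbb P(W\le v)$, where $W=\Phi(\rho_nz_t+h_nN)$ and $N$ is standard normal. If $\rho_n\ge1/2$, then
$$|\Phi(\rho_nz)-\Phi(z)|\le(1-\rho_n)|z|\Phi'(\rho_nz)\le h_n,$$
so $|W-t|\le h_n(1+|N|)$. Since $\mathbb P(|N|\ge2\sqrt{\log n})\le n^{-2}$,
$$|H_n(v,t)-\mathbf 1\{t\le v\}|\le n^{-2}\quad\text{whenever }|t-v|\ge b_n/L_n.$$

For $0<V_n<1$, continuity gives $\widehat Q_{n-1}(V_n)=Y_n$. By Lemma A3, $|Y_n-\widehat Q_{n-1}(v)|\ge b_n$ forces $|V_n-v|\ge b_n/L_n$, and the two differences have the same sign. This proves (A4). ∎

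## Appendix B Proofs of main results

### B.1 Proposition 1

**Consistency.** Fix $u\in(0,1)$ and $y>Q^*(u)$, so that $F(y)>u$. Put $X_n=\int_0^u(\widehat Q_n-y)_+^2$. Take $m$ large and work on $\{\underline Y_m\le y\}$. These events increase to an event of probability one. By (A2), (A3) and (A5), there is $\eta>0$ such that, for $n>m$,
$$\mathbb E_{n-1}X_n\le X_{n-1}-\eta\alpha_n\int_0^u(\widehat Q_{n-1}-y)_++\alpha_n^2.$$

We also have $\max\widehat Q_n\le\max\widehat Q_1+A_n$. The Robbins–Siegmund theorem therefore shows that $X_n$ converges and that $\sum\alpha_nX_{n-1}/\log n<\infty$. Since $\sum\alpha_n/\log n=\infty$, the limit is zero.

By monotonicity, $\limsup\widehat Q_n(u')\le y$ for every $u'<u$. Taking rational $u,y$ and using reflection gives pointwise convergence to $Q^*$. Monotonicity and continuity make the convergence locally uniform.

**The posterior increment.** Let $U_i=\Phi(\rho_iz_{V_i'}+h_iN_i)$, with independent standard normal $N_i$. These variables are i.i.d. uniform, and
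$$\mathbb E[\xi_i(u)\mid V_1',V_2',\ldots]=u-H_i(u,V_i').$$
By Jensen's inequality and Lemma A2(i), the series $S_n$ converges in mean square in $C[0,1]$, with $\mathbb E\|S_n\|^2\le C/n$. Its terms are independent, so it also converges a.s. Now (1) follows from $\|Q_{n\infty}^\dagger-\widehat Q_n\|\le\|S_n\|$.

Write $\omega_\eta(\phi)=\sup_{|u-v|\le\eta}|\phi(u)-\phi(v)|$. Jensen's inequality also gives $\mathbb E\omega_\eta(S_n)\le\mathbb E\omega_\eta(S_n^0)$. The weak convergence and moment bound in Lemma A2(i) then imply
$$\lim_{\eta\to0}\limsup_n\sqrt n\,\mathbb E\omega_\eta(S_n)=0.\tag{B1}$$
Since $H_i(u,v)\to\mathbf 1\{v\le u\}$ for $v\ne u$, the Lindeberg theorem gives the finite-dimensional limits. Hence $\sqrt nS_n$ converges weakly to $a\mathbb B$.

**The final rearrangement.** Fix a small $\eta>0$. By consistency and the strict monotonicity of $Q^*$, the quantities $\min_{u\in J}|\widehat Q_n(u\pm\eta)-\widehat Q_n(u)|$ are eventually bounded away from zero. When both exceed $2\|S_n\|$, (A1) gives
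$$\|Q_{n\infty}^\dagger-\widehat Q_n-S_n\|_J\le\omega_\eta(S_n).$$
Together with (B1), this completes the proof. ∎

### B.2 A barrier lemma

**Lemma B1.** *Fix $0<\theta<\mu\le1$ and $K\ge1$. Let $u\in(0,1)$, let $\tau\ge m$ be a stopping time, and let $(y_n)_{n\ge m}$ be adapted. Put*
$$D_n(v)=\widehat Q_n(v)-y_n,\qquad \delta_n(v)=\alpha_n\{v-H_n(v,V_n)\}-(y_n-y_{n-1}).$$
*Suppose $D_m(u)\le0$ on $\{\tau>m\}$. Suppose also that, for $n>m$ and $v\le u$, the following hold on $\{\tau\ge n\}$:*

- *(a) $|\delta_n(v)|\le K/n$, and $\underline Y_n\le y_n$ if the recursion is clipped;*
- *(b) $\mathbb E_{n-1}\delta_n(v)\le-\mu D_{n-1}(v)/n$ whenever $D_{n-1}(v)>0$;*
- *(c) $\mathbb E_{n-1}\delta_n(v)^2\le K^2n^{-1-2\mu}$ whenever $D_{n-1}(v)>-K/n$.*

*Then, for all $n>m$ with $n^{-5}\le u$,*
$$\mathbb P\big(\tau\ge n,\ D_n(u)>n^{-\theta}\mid\mathcal F_m\big)\le Cn^{-7},$$
*where $C$ depends only on $\theta,\mu,K,a$ and $L_0$.*

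Condition (c) follows from (a) when $\mu\le1/2$.

*Proof.* Let $\nu=(\theta+\mu)/2$ and $p=12/(\nu-\theta)$. Taylor's theorem gives
$$(x+d)_+^p\le x_+^p+px_+^{p-1}d+C\big(x_+^{p-2}+|d|^{p-2}\big)d^2.$$
Work on $\{\tau\ge n\}$, with $x=D_{n-1}(v)$ and $d=\delta_n(v)$. If $x\le-K/n$, then $(x+d)_+=0$. Otherwise (a)–(c) apply. In both cases,
$$\begin{aligned}\mathbb E_{n-1}(x+d)_+^p&\le(1-p\mu/n)x_+^p+Cn^{-1-2\mu}\big(x_+^{p-2}+n^{2-p}\big)\\&\le(1-p\nu/n)x_+^p+Cn^{-1-p\mu}.\end{aligned}$$
The second line uses Young's inequality and $\mu\le1$.

For $n>m$, let $g_n=\mathbb E_m\big[\mathbf 1\{\tau\ge n\}\int_0^u(D_n)_+^p\big]$, and let $g_m=0$. By (A2) and Bernoulli's inequality,
$$g_n\le(1-1/n)^{p\nu}g_{n-1}+Cn^{-1-p\mu}.$$
Multiplying by $n^{p\nu}$ and summing gives $g_n\le Cn^{-p\nu}$.

If $D_n(u)>n^{-\theta}$, then Lemma A3 gives
$$\int_0^u(D_n)_+^p\ge\Big(\frac{n^{-\theta}}2\Big)^p\min\Big\{u,\frac{n^{-\theta}}{2L_n}\Big\}\ge C^{-1}n^{-p\theta-5}.$$
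Markov's inequality bounds the required probability by $Cn^{5-p(\nu-\theta)}=Cn^{-7}$. ∎

We will apply the lemma with one stopping time common to all $u$, and sum over the grid $\mathcal G_n=\{jn^{-5}:0<j<n^5\}$. The total over all grid points and all $n>m$ is at most $C/m$.

### B.3 Theorem 1

By (1), it suffices to prove the statements about $\widehat Q_n$. We have $\|e_n\|_I\to0$ a.s. In case (A) this is Proposition 1. In case (B) it follows from Proposition 1, monotonicity and $q_-\le\widehat Q_n\le q_+$.

**The drift.** Choose $\kappa>0$ such that
$$F(y)-u\ge\{y-Q^*(u)\}/M$$
whenever $u\in I$ and $0\le y-Q^*(u)\le2\kappa$. In case (B) we also require $y\le q_+$, which holds for every value of $\widehat Q_n$ with $n\ge1$.

Let $w_n=wn^{-\theta}$, where $w\ge1$ and $0<\theta<\mu<\min\{1,k/2,a/M\}$. Suppose that $u\in I$, $v\le u$, $e_{n-1}(u)\le2\kappa$ and
$$D:=\widehat Q_{n-1}(v)-Q^*(u)-w_{n-1}>0.$$
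We have $b_n=o(n^{-\theta})$ and $w_{n-1}-w_n=(\theta+o(1))w_{n-1}/n$. So for all large $n$, uniformly in $w$, (A5) gives
$$\begin{aligned}&\alpha_n\mathbb E_{n-1}[v-H_n(v,V_n)]+w_{n-1}-w_n\\&\qquad\le-\frac{\alpha_n}M(D+w_{n-1}-b_n)+\frac{\alpha_n}{n^2}+w_{n-1}-w_n\le-\frac{\mu D}n.\end{aligned}\tag{B2}$$

In case (B), call $n$ *exceptional* if $\underline Y_n>q_-+w_{n+1}$ or $\overline Y_n<q_+-w_{n+1}$. This event has probability at most $2\exp\{-n(n+1)^{-\theta}/M\}$, which is summable. In case (A), no $n$ is exceptional.

**Part (i).** Take $0<\theta<\mu<\gamma$ and $w_n=\kappa(m/n)^\theta$. Choose $m$ large enough that $w_n\ge2n^{-\theta}$. Set $\tau=m$ if $\|e_m\|_I>\kappa$. Otherwise let $\tau$ be the first $n\ge m$ that is exceptional or has $\|e_n\|_I>2w_n$.

For each $u\in I\cap(0,1)$, Lemma B1 applies with $y_n=Q^*(u)+w_n$. The initial condition and (a) hold by construction, with $K=1+a+\kappa$. Condition (b) is (B2), and (c) holds because $\mu<1/2$. By reflection, the corresponding bound also holds for $-e_n$.

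The function $e_n$ is $(L_n+M)$-Lipschitz on $I$. If $\|e_n\|_I>2w_n$, then some $u\in I\cap\mathcal G_n$ satisfies
$$|e_n(u)|>3w_n/2\ge w_n+n^{-\theta}.$$
Hence
$$\mathbb P(\tau<\infty)\le\mathbb P(\|e_m\|_I>\kappa)+\mathbb P(\text{some }n\ge m\text{ is exceptional})+C/m.$$
The right side tends to zero as $m\to\infty$. Thus $\|e_n\|_I=O(n^{-\theta})$ a.s. Since $\theta<\gamma$ is arbitrary, (i) follows.

**Part (ii).** Take $1/2<\theta<\mu<\min\{1,k/2,a/M\}$ and $w_n=n^{-\theta}$. Let $\tau$ be the first $n\ge m$ that is exceptional or has $\|e_n\|_I>2\kappa$. Again $\mathbb P(\tau<\infty)\to0$ as $m\to\infty$. Put
$$X_n=\int_0^{u_2}\big(\widehat Q_n(v)-Q^*(v\vee u_1)-w_n\big)_+^2\,dv.$$
Apply (A2), (A3) and (B2), the last with $u=v\vee u_1$. For $n>m$, on $\{\tau\ge n\}$,
$$\mathbb E_{n-1}X_n\le(1-2\mu/n)X_{n-1}+Cn^{-2}.$$
We have $2\mu>1$, and $X_m\le4\kappa^2$ on $\{\tau>m\}$. Iteration gives $\mathbb E[X_n\mathbf 1\{\tau\ge n\}]\le C_m/n$. Therefore
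$$\int_I(e_n)_+^2\le2X_n+2w_n^2=O_P(1/n).$$
Reflection handles the negative part. ∎

### B.4 Theorem 2

Fix a nondegenerate interval $J=[v_1,v_2]\subset I\cap(0,1)$.

**Case $\gamma=1/2$.** Take $P^*$ uniform on $[0,M]$. By Proposition 1, $\sqrt n\int_J(Q_{n\infty}^\dagger-\widehat Q_n)$ a.s. has a nondegenerate normal limit under $\Pi_n$. The event in the theorem confines this variable to a data-dependent interval of length $O(n^{1/2-\theta})=o(1)$. Its posterior probability therefore tends to zero.

In the other two cases $\gamma<1/2$. By (1), it is then enough to prove, for $\theta>\gamma$ arbitrarily close to $\gamma$, that
$$\liminf_n n^\theta d_{2,J}(\widehat Q_n,Q^*)>0\quad\text{with positive probability}.\tag{B3}$$

**Case $\gamma=a/M<\min\{1/2,k/2\}$.** Take $P^*$ uniform on $[0,M]$, and let $\gamma<\theta<\min\{1/2,k/2\}$. Put $\kappa=Mv_1/5$ and $E=\{\sup_Je_m\le-2\kappa\}$.

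If the data were uniform on $[0,M/2]$, Proposition 1 would give $\widehat Q_m(u)\to Mu/2$ uniformly on $J$. Under that law, $E$ has positive probability for large $m$. That law of $Y_{1:m}$ is absolutely continuous with respect to $(P^*)^m$, so $\mathbb P(E)>0$ as well.

Let $w_n=\kappa(m/n)^\theta$, with $m$ large enough that $w_n\ge2n^{-\theta}$. Off $E$, put $\tau=m$. On $E$, let $\tau$ be the first $n>m$ with $\sup_Je_n>-w_n$. For $u\in J$, take $y_n=Mu-2w_n$.

The initial condition and (a) of Lemma B1 hold. For the clipped recursion this uses $\underline Y_n\le\widehat Q_m(u)\le y_m\le y_n$ on $E$. On $\{\tau\ge n\}$, a positive $D=D_{n-1}(v)$ with $v\le u$ is at most $w_{n-1}$. So (A5) gives
$$\begin{aligned}\mathbb E_{n-1}\delta_n(v)&\le\frac{\alpha_n}M(2w_{n-1}-D+b_n)+\frac{\alpha_n}{n^2}-2(w_{n-1}-w_n)\\&\le-\frac{\gamma D+\{2(\theta-\gamma)-o(1)\}w_{n-1}}n\le-\{2\theta-\gamma-o(1)\}\frac Dn.\end{aligned}$$
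Thus (b) and (c) hold for large $m$, with any fixed $\mu$ satisfying $\theta<\mu<\min\{1/2,2\theta-\gamma\}$.

If $\tau=n>m$, then some $u\in J\cap\mathcal G_n$ has $D_n(u)>w_n/2\ge n^{-\theta}$. Hence $\mathbb P(\tau=\infty\mid\mathcal F_m)\ge1-C/m$ on $E$. This proves (B3).

**Case $\gamma=k/2<1/2$.** Take
$$Q^*(u)=\frac M2u+\frac M4\sum_{j\ge1}j^{-2}2^{-j}\sin(2^ju).$$
Since $\sum j^{-2}<2$, its derivative is continuous and takes values in a compact subinterval of $(0,M)$. In particular, $F$ is Lipschitz.

For $v\in(0,1)$, the function $u\mapsto\partial_uH_i(u,v)$ is unimodal, with maximum
$$h_i^{-1}e^{z_v^2/2}\le \frac{1}{h_i\min\{v,1-v\}}.$$
Let $W_i=1/\min\{V_i,1-V_i\}$ if $0<V_i<1$, and let $W_i=0$ otherwise. Lemma A1 gives
$$\mathcal T(\widehat Q_n)\le\mathcal T(\widehat Q_0)+2\sum_{i\le n}\alpha_i(1+W_i/h_i).$$

The event $0<V_i\le t<1$ implies $Y_i\in[\widehat Q_{i-1}(0),\widehat Q_{i-1}(t)]$, and similarly at the other endpoint. By Lemma A3, $\mathbb P(W_i>x)\le CL_i/x$. So $W_i\le i^2$ eventually a.s., and $\mathbb E[W_i\wedge i^2]\le C\log^2(i+1)$. For each $\eta>0$ it follows that $\sum W_ii^{-1-\eta}<\infty$ a.s. Therefore
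$$\mathcal T(\widehat Q_n)=O(n^{k/2+\eta})\quad\text{a.s.}\tag{B4}$$

Let $\chi$ be smooth and supported inside $J$, with $\int\chi=1$. Put $\Lambda_j(\phi)=\int\chi(u)\phi(u)\sin(2^ju)\,du$. Two integrations by parts give
$$|\Lambda_j(\phi)|\le C4^{-j}\{\|\phi\|_J+\mathcal T(\phi)\}.$$
Since $|2^i\pm2^j|\ge2^{j-1}$ for $i\ne j$, termwise integration by parts also gives
$$\Lambda_j(Q^*)=\frac M8j^{-2}2^{-j}+O(4^{-j}).$$
Choose $j$ with $2^j\asymp n^{k/2+2\eta}$. By (B4), $\Lambda_j(\widehat Q_n)=O(2^{-j}n^{-\eta})$. So a.s., for all large $n$,
$$d_{2,J}(\widehat Q_n,Q^*)\ge C^{-1}|\Lambda_j(e_n)|\ge n^{-k/2-3\eta}.$$
This proves (B3), here with probability one. ∎

### B.5 Theorem 3

Write $q_n=\widehat Q_n(0)=\min Q_n$. Since $Q_n(0)\le q_{n-1}$, this sequence is nonincreasing. By Proposition 1, its limit is at most $q_-$. Fix $0<\sigma<\min\{1/2,k/2\}$.

**Outside the support.** Let $n>m\ge n_0$, and recall that $Y_n>q_-$ a.s. If $\widehat Q_{n-1}(u)\le q_--b_n$, then $H_n(u,V_n)\le n^{-2}$ by (A4). In all cases, therefore,
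$$Q_n(u)\ge\min\big\{\widehat Q_{n-1}(u)+\alpha_nu-\alpha_nn^{-2},\ q_--b_n-\alpha_n\big\}.$$
The right side is nondecreasing in $u$, so it also bounds $\widehat Q_n$ from below. Induction gives
$$\widehat Q_n(u)\ge\min\{q_m+(A_n-A_m)u,\ q_-\}-\eta_m,\tag{B5}$$
where
$$\eta_m=\sup_{i>m}(b_i+\alpha_i)+\sum_{i>m}\alpha_ii^{-2}=O(m^{-\sigma}).$$
Taking $m=n_0$ and using reflection shows that $\sup_n\|\widehat Q_n\|$ is bounded by a deterministic constant. In particular, $\Delta_\pm<\infty$.

Lemma A3 and (B5) now give
$$(q_--q_n-L_nu)_+\le(q_--\widehat Q_n(u))_+\le\big(\Delta_--(A_n-A_m)u\big)_++\eta_m.$$
Choose $m=\lceil e^{\sqrt{\log n}}\rceil$. Then $A_m=o(A_n)$ and $A_n\eta_m^2\to0$. Integrating the squares yields
$$A_n\int_0^1(q_--\widehat Q_n)_+^2\to\Delta_-^3/3.\tag{B6}$$
By reflection, $A_n\int_0^1(\widehat Q_n-q_+)_+^2\to\Delta_+^3/3$.

**Inside the support.** Let $\bar e_n=\{(\widehat Q_n\vee q_-)\wedge q_+\}-Q^*$. For $\kappa\in(0,1]$, put
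$$X_n^\kappa=\int_0^{1-\kappa}(e_n-n^{-\sigma})_+^2.$$
Suppose $v\le1-\kappa$ and $D=e_{n-1}(v)-(n-1)^{-\sigma}>0$. Since $D$ is bounded, for large $n$ we have
$$F(\widehat Q_{n-1}(v)-b_n)-v\ge\min\{D/M,\kappa\}\ge\kappa D/C.$$
By (A2), (A3) and (A5), there is $c_0\in(0,\sigma/2]$ such that, for all large $n$ and uniformly in $\kappa$,
$$\mathbb E_{n-1}X_n^\kappa\le(1-c_0\kappa/n)X_{n-1}^\kappa+Cn^{-1-\sigma}.$$

Iteration gives $\mathbb EX_n^\kappa\le Cn^{-c_0\kappa}$, again uniformly in $\kappa$. Moreover, $X_n^\kappa+C\sum_{i>n}i^{-1-\sigma}$ is a nonnegative supermartingale from a fixed index on. With $\kappa=j^{-1/2}$, the maximal inequality gives
$$\mathbb P\Big(\sup_{n\ge2^j}X_n^\kappa>j^{-3/2}\Big)\le Cj^{3/2}\big(2^{-c_0\sqrt j}+2^{-\sigma j}\big).$$
This is summable in $j$.

On $[1-\kappa,1]$ we have $\bar e_n\le M\kappa$. So a.s., for large $j$ and $2^j\le n<2^{j+1}$,
$$\int_0^1(\bar e_n)_+^2\le2X_n^\kappa+2n^{-2\sigma}+M^2\kappa^3=O\big((\log n)^{-3/2}\big).$$
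Reflection gives the same bound for the negative part. Finally,
$$e_n=\bar e_n+(\widehat Q_n-q_+)_+-(q_--\widehat Q_n)_+,$$
and the last two terms have disjoint supports. Together with (B6), this proves (2). The posterior statement follows from (1).

**Occurrence of an overshoot.** Put $x_n=(q_n-q_-)_+$, and define
$$E_n=\{x_{n-1}<\alpha_n\},\qquad E_n'=\{Y_n<q_-+\alpha_n/8\}.$$
We claim that a.s., for all large $n$, the event $E_n\cap E_n'$ implies $q_n<q_-$, and hence $\Delta_->0$.

If $V_n=0$, then $q_n=q_{n-1}-\alpha_n<q_-$. Otherwise, consistency at level $1/8$ gives $0<V_n\le1/8$ for large $n$. Let $u=\max\{V_n,n^{-2}\}$. Then $|z_u|\le2\sqrt{\log n}$, and since $1-\rho_n\le h_n^2$,
$$H_n(u,V_n)\ge H_n(u,u)\ge\Phi\big(-2h_n\sqrt{\log n}\big)\ge3/8.$$
Using $\widehat Q_{n-1}(V_n)=Y_n$ and Lemma A3, we obtain
$$q_n\le Q_n(u)\le Y_n+L_nn^{-2}-\alpha_n/4<q_-.$$
This proves the claim.

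Now $E_n\in\mathcal F_{n-1}$, and $\mathbb P(E_n'\mid\mathcal F_{n-1})\ge\alpha_n/(8M)$ for large $n$. By the conditional Borel–Cantelli lemma, $\Delta_->0$ a.s. on
$$\Omega_0=\Big\{\sum_n\alpha_n\mathbf 1_{E_n}=\infty\Big\}.$$

The event $\Omega_0$ occurs whenever $q_n\le q_-$ for some $n$. It is therefore certain if $q_0\le q_-$. If $q_0>q_-$, let $N$ be the first index with $q_0-A_N\le q_-$. With positive probability, $Y_i<q_0-A_{i-1}$ for all $i\le N$. On this event, $V_i=0$ and $q_i=q_0-A_i$ for all $i\le N$. Hence $\mathbb P(\Omega_0)>0$.

Finally, suppose $a>M$. If $Y_n<q_{n-1}$, then $q_n=q_{n-1}-\alpha_n$. Therefore
$$\mathbb E_{n-1}x_n\le x_{n-1}-\min\{\alpha_n,x_{n-1}\}\min\{x_{n-1}/M,1\}.$$
Put $t_n=nx_n$. Since $x_{n-1}\le x_0$ and $a>M$, there is $c_1>0$ such that, for large $n$,
$$\mathbb E_{n-1}t_n\le(1-c_1/n)t_{n-1}+C\alpha_n\mathbf 1_{E_n}+C\mathbf 1\{x_{n-1}>M\}.$$
Off $\Omega_0$ the last two terms are a.s. summable, because $x_n\to0$. The Robbins–Siegmund theorem then shows that $t_n$ converges and that $\sum t_{n-1}/n<\infty$, so $t_n\to0$. But then $E_n$ holds for all large $n$, which is impossible off $\Omega_0$. Thus $\mathbb P(\Omega_0)=1$. ∎

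### B.6 Theorem 4

It suffices to treat $\theta>1/2$. Fix
$$\theta<\mu<\min\{3/4,k/2,\lambda_I\},\qquad 0<\eta<\min\{1/8,\,3/2-2\mu\},$$
and put $\varepsilon_n=n^{-1/2+\eta}$.

Choose a compact interval $I'\subset(0,1)$ that contains $I$ in its interior and still satisfies Assumption 3. Near $I'$, the function $Q^*$ is Lipschitz with a constant smaller than $2a$. By Theorem 1(i) and Lemma A2(ii), a.s. for all large $n$,
$$\|e_n\|_{I'}\le\varepsilon_n\quad\text{and}\quad\|Z_n\|_I\le\varepsilon_n.\tag{B7}$$

For $n\ge m$, let $w_n=2\varepsilon_m(m/n)^\theta$, so that $2n^{-\theta}\le w_n\le2\varepsilon_n$. Let $\tau$ be the first $n\ge m$ at which (B7) fails or $\|e_n-Z_n\|_I>2w_n$. For $u\in I$, we apply Lemma B1 with
$$y_n=Q^*(u)+Z_n(u)+w_n.$$
All constants below are uniform in $u$ and in large $m$.

**The initial condition and (a).** On $\{\tau>m\}$, (B7) gives $D_m(u)\le0$. Write $\lambda=\lambda(u)$. From (3),
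$$Z_n(u)=(1-1/n)^\lambda Z_{n-1}(u)+\alpha_n\xi_n(u).$$
Hence, on $\{\tau\ge n\}$,
$$\delta_n(v)=\alpha_n\{v-H_n(v,V_n)-\xi_n(u)\}+\frac\lambda nZ_{n-1}(u)+w_{n-1}-w_n+O(n^{-2}).\tag{B8}$$
This gives (a).

**Condition (c).** Let $v\le u$ satisfy $D:=D_{n-1}(v)>-\varepsilon_n$. For any fixed $K$ and large $m$, this covers the range in (c). Put
$$x=\widehat Q_{n-1}(v)-Q^*(u)=D+Z_{n-1}(u)+w_{n-1}.$$
Then $x\ge-C\varepsilon_n$ and $x\le e_{n-1}(u)$, so $|x|\le C\varepsilon_n$.

We also have $u-v\le C\varepsilon_n$. To see this, let $v'=\max\{v,\min I'\}$. Monotonicity and (B7) give $Q^*(v')\ge Q^*(u)-C\varepsilon_n$. Since $f$ is bounded on $Q^*(I')$, it follows that $u-v'\le C\varepsilon_n$. For large $m$, this forces $v'=v$.

By (A4), the difference $|H_n(v,V_n)-\mathbf 1\{Y_n\le Q^*(u)\}|$ is at most $n^{-2}$ unless $|Y_n-Q^*(u)|\le|x|+b_n$. The latter event has conditional probability $O(\varepsilon_n)$. Therefore (B8) gives
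$$\mathbb E_{n-1}\delta_n(v)^2\le C\varepsilon_nn^{-2}\le Cn^{-1-2\mu}.$$

**Condition (b).** Suppose also that $D>0$. By (A5), (B8) and the Lipschitz property of $f$,
$$\begin{aligned}n\,\mathbb E_{n-1}\delta_n(v)&\le-\lambda x+\lambda Z_{n-1}(u)+\theta w_{n-1}+O(b_n+\varepsilon_n^2+n^{-1})\\&=-\lambda D-(\lambda-\theta)w_{n-1}+o(n^{-\theta})\le-\mu D.\end{aligned}$$

**From the grid to the interval.** Except with probability $O(n^{-3})$, the points $U_1,\ldots,U_n$ are more than $n^{-5}$ apart. The function $\lambda(\cdot)$ is Lipschitz. On that event, for $u,u'\in I$ with $|u-u'|\le n^{-5}$,
$$|Z_n(u)-Z_n(u')|\le Cn^{-4}+\max_{i\le n}\alpha_i(i/n)^{\lambda_I}=o(n^{-\theta}).$$
By Lemma A3, $e_n$ also changes by $o(n^{-\theta})$ between such points. Thus $\|e_n-Z_n\|_I>2w_n$ forces
$$|e_n(u)-Z_n(u)|>w_n+n^{-\theta}\quad\text{for some }u\in I\cap\mathcal G_n.$$

Lemma B1 and reflection now give
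$$\mathbb P(\tau<\infty)\le\mathbb P\big(\text{(B7) fails for some }n\ge m\big)+C/m.$$
The right side tends to zero as $m\to\infty$. Hence $\|e_n-Z_n\|_I=O(n^{-\theta})$ a.s. Since $\theta>1/2$, the weak limit follows from Lemma A2(ii). ∎
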